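\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\ob}{\mathcal M_{\mathrm{ob}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rate}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\norm{#1}_{\mathrm S_\infty}}
\newcommand{\nuc}[1]{\norm{#1}_{\mathrm S_1}}
\newcommand{\sch}[1]{\norm{#1}_{\mathrm S_q}}
\newcommand{\fro}[1]{\norm{#1}_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{PatientMuown}}
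\newcommand{\ang}{\textsc{AngularMuown}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\RN}{RowNormalize}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tn}{tn}
\DeclareMathOperator{\clip}{clip}

\title{Rank-Adaptive Angular Steps Are Optimal Across Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ang{} trains the row directions of an $m\times n$ weight matrix by spectral steps on the oblique manifold. For an idealized form of this update, H\"ubler, Lion, Orvieto and He proved that $O(r\Delta L\sigma^2\eps^{-4})$ samples, with $r=\min\{m,n\}$, bring the Frobenius norm of the Riemannian gradient below $\eps$. We show that, under the same assumptions, one can remove the factor $r$ and strengthen the norm at the same time. Our method, \alg, lets the data choose the rank and the batch size of each step. At its output, the $k$-th singular value of the gradient is $O(k^{-5/8})$ times the rate of SGD, for all $k$ at once. In the Schatten-$q$ norm the dimension factor becomes $r^{(4/q-5/2)_+}$, which equals one for $q>8/5$. A lower bound for all randomized algorithms shows that this factor is optimal. Without the manifold constraint, the optimal factor is $r^{(4/q-3)_+}$, improving on the known $r^{2/q-1}$ for every $1<q<2$. Our bounds match up to constants, except for a power of $\log r$ at the critical values $q=8/5$ and $q=4/3$, respectively.
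\end{abstract}

\section{Introduction}

Optimizers that exploit the matrix shape of the weights have become serious competitors to \textsc{Adam} \citep{adam}. \textsc{Muon} \citep{muon} orthogonalizes its momentum, and so descends in the spectral norm. \textsc{Muown} \citep{muown} applies this step only to the directions of the rows and trains their lengths separately. \citet{angular} interpret the directional step as Riemannian descent over matrices with unit rows, which leads them to \ang.

Their main theorem concerns an idealized update whose orthogonalization is constrained to the tangent space. With initial gap $\Delta$, spectral smoothness $L$, Frobenius noise variance $\sigma^2$ and $r=\min\{m,n\}$, it reads
\begin{equation}\label{eq:source}
\frac1T\sum_{t=1}^T\E\fro{\grad\Lc(U_t)}\le
4\sqrt{\frac{\Delta L}{T}}+7\Big(\frac{r\Delta L\sigma^2}{T}\Big)^{1/4}+\frac{4\sqrt r\,\sigma}{T^{1/3}} .
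\end{equation}
Their proof gives the same bound in a stronger norm $\norm{\cdot}_{U,*}$, the dual of the spectral norm on the tangent space. Riemannian SGD \citep{bonnabel}, analyzed as in \citet{ghadimi}, avoids $r$ but controls only the Frobenius norm. Each result bounds one summary of the singular values of the gradient. We ask how small the whole spectrum can be made.

It can be made polynomially smaller than either result implies (Table~\ref{tab:rates}). Our method, \alg{} (Algorithm~\ref{alg:main}), stays at the current point and doubles its batch size until a step of some rank is worth taking. Small batches permit only low-rank steps, and larger batches permit higher ranks. The method stops when even a very large batch reveals no such step.

\begin{table}[t]
\centering\small
\caption{The factor multiplying $\Delta L\sigma^2\eps^{-4}$ in the leading sample complexity, under Assumptions~\ref{as:gap}--\ref{as:noise}. Earlier bounds are converted between norms by norm equivalence. Our upper bounds carry an extra $\log^{5/2}r$ at $q=8/5$ on the oblique manifold, and an extra $\log^3r$ at $q=4/3$ on $\R^{m\times n}$.}
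\label{tab:rates}
\begin{tabular}{@{}llcccc@{}}
\toprule
Domain & Result & Frobenius & $\mathrm S_q$, $1<q<2$ & Nuclear & $\norm{\cdot}_{U,*}$\\
\midrule
Oblique & \citet{angular} & $r$ & $r^{4/q-1}$ & $r^3$ & $r$\\
& Riemannian SGD & $1$ & $r^{4/q-2}$ & $r^2$ & $r^2$\\
& \alg & $1$ & $r^{(4/q-5/2)_+}$ & $r^{3/2}$ & $r$\\
& Lower bound (Section~\ref{sec:lower}) & $1$ & $r^{(4/q-5/2)_+}$ & $r^{3/2}$ & \\
\midrule
$\R^{m\times n}$ & \citet{scion}, tuned for each norm & $1$ & $r^{2/q-1}$ & $r$ & \\
& \alg & $1$ & $r^{(4/q-3)_+}$ & $r$ & \\
& Lower bound (Section~\ref{sec:lower}) & $1$ & $r^{(4/q-3)_+}$ & $r$ & \\
\bottomrule
\end{tabular}
\end{table}

\begin{algorithm}[t]
\caption{One run of \alg}\label{alg:main}
\begin{algorithmic}
\Require Point $U_1$, largest batch $B$, descent rules $a$ with batch sizes $b_a$ and thresholds $\tau_a$ (Section~\ref{sec:update})
\State $U\gets U_1$, \ $b\gets1$
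\Loop
\State $M\gets$ mean of $b$ fresh stochastic gradients at $U$
\If{some rule $a$ with $b_a\le b$ has $\norm{M}_{a,U}>\tau_a\big(5-\sqrt{b_a/b}\big)$}
\State $U\gets\Step_a(U,M,\tau_a/\ell_a)$, \ $b\gets1$ \Comment{Use any one such rule}
\ElsIf{$b<B$}
\State $b\gets2b$ \Comment{Stay and look more closely}
\Else
\State \Return $U$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Contributions.} We work under the assumptions of \eqref{eq:source} throughout.
\begin{itemize}
\item We bound all Ky Fan norms of the gradient at a single output point, without logarithmic factors. Up to a numerical constant, this removes $r$ and the last term from \eqref{eq:source}, keeps the guarantee in $\norm{\cdot}_{U,*}$, and gives the Schatten rates of Table~\ref{tab:rates} (Theorem~\ref{thm:main} and Corollary~\ref{cor:schatten}).
\item We analyze the directional step without the tangent-space idealization. With Nesterov momentum, ordinary orthogonalization and row normalization, it has nuclear-norm complexity $O(r^{3/2}\Delta L\sigma^2\eps^{-4})$ (Theorem~\ref{thm:momentum}).
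\item We prove matching lower bounds for all randomized algorithms. In particular, nuclear-norm stationarity is harder on the oblique manifold than on $\R^{m\times n}$ by a factor of order $\sqrt r$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Motivation}

The following heuristic explains the exponents; the proofs do not rely on it. Suppose the gradient $G$ has $k$ singular values equal to $s$ and the rest are zero. Separating it from the noise takes about $\sigma^2/(ks^2)$ samples. If an orthogonalized rank-$k$ step meets curvature $\ell$, it lowers the loss by about $k^2s^2/\ell$. The decrease \emph{per sample} is therefore
\[
\frac{k^3s^4}{\ell\sigma^2}.
\]
On $\R^{m\times n}$ we have $\ell=L$, and this equals $\norm{G}_{\mathrm S_{4/3}}^4/(L\sigma^2)$ for every $k$. On the oblique manifold we will find $\ell\approx\sqrt kL$, which gives $\norm{G}_{\mathrm S_{8/5}}^4/(L\sigma^2)$. The dimension is absent from both expressions. However, the right batch size depends on $k$, which is unknown and changes along the trajectory. A fixed momentum parameter commits to one averaging scale in advance.

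The two domains differ because rows can be correlated. Take the rows of $U$ to be $(e_0+e_i)/\sqrt2$ and those of $G$ to be $e_0-e_i$, for $i=1,\dots,m$. Then $G$ is tangent at $U$ and $\nuc G\ge m$. Yet every tangent $D$ satisfies $\ip GD=2\sum_iD_{i0}\le2\sqrt m\op D$. Thus the norm $\norm{\cdot}_{U,*}$ can be smaller than the nuclear norm by a factor of order $\sqrt r$.

\section{\texorpdfstring{\alg}{PatientMuown}}

We first introduce two families of norms, then show that each norm comes with a descent step. The algorithm chooses among these steps.

\subsection{Stationarity on the Oblique Manifold}

For $n\ge2$, let $\ob$ be the set of $m\times n$ matrices whose rows have unit length. Its tangent space $\mathcal T_U$ consists of the matrices whose $i$-th row is orthogonal to the $i$-th row of $U$ for every $i$. We write $\Proj_U$ for the orthogonal projection onto $\mathcal T_U$, and $\Retr_U(A)=\RN(U+A)$. We also treat the flat domain $\R^{m\times n}$, where $\mathcal T_U=\R^{m\times n}$ and $\Retr_U(A)=U+A$. The symbol $\Mc$ stands for either domain, and $g(U)=\grad\Lc(U)$ is the Riemannian gradient.

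Let $s_1(M)\ge\dots\ge s_r(M)$ be the singular values of $M$, and let $\sch M$ be their $\ell_q$ norm. For $k\in[r]$ define
\begin{equation}\label{eq:norms}
\norm M_{(k)}=\sum_{i\le k}s_i(M),\qquad
\norm M_{U,k}=\max\big\{\ip MD: D\in\mathcal T_U,\ \op D\le1,\ \fro D\le\sqrt k\big\}.
\end{equation}
The first is the Ky Fan norm. The second connects the two measures of \citet{angular}: for tangent $M$ we have $\norm M_{U,1}=\fro M$ and $\norm M_{U,r}=\norm M_{U,*}$.

\subsection{From Norms to Descent Steps}

A \emph{descent rule} $a$ consists of numbers $\ell_a>0$ and $k_a\ge1$, seminorms $\norm\cdot_{a,U}\le\sqrt{k_a}\fro\cdot$, and a map $\Step_a$ into $\Mc$ such that
\begin{equation}\label{eq:rule}
\Lc\big(\Step_a(U,M,\eta)\big)\le\Lc(U)-\frac\eta2\norm M_{a,U}+2\eta\norm{M-g(U)}_{a,U}+\ell_a\eta^2
\end{equation}
for all $U\in\Mc$, $M\in\R^{m\times n}$ and $\eta>0$. For each $k\in[r]$ we use two rules, both with $k_a=k$.

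The \emph{tangent rule} has seminorm $\norm\cdot_{U,k}$. It moves to $\Retr_U(-\eta D)$, where $D$ attains the maximum in \eqref{eq:norms}.

The \emph{ambient rule}, used only on $\ob$, has norm $\norm\cdot_{(k)}$. Let $\Orth_k(M)$ be obtained from a singular value decomposition of $M$ by setting the first $k$ singular values to one and the others to zero. Let $\widetilde O$ be $\Orth_k(M)$ with every row longer than $1/(4\eta)$ set to zero. The rule moves to $\RN(U-\eta\widetilde O)$. When $\eta\le1/4$, no row is changed in passing to $\widetilde O$.

\begin{proposition}[Descent rules]\label{prop:rules}
Under Assumption~\ref{as:smooth}, the tangent rule satisfies \eqref{eq:rule} with $\ell_a=L$, and the ambient rule satisfies it with $\ell_a=14\sqrt kL$.
\end{proposition}

Inserting the projected direction into the smoothness inequality would only give $\ell_a$ of order $kL$. We save a factor $\sqrt k$ by pairing the change in the gradient with the unprojected direction, whose spectral norm is at most one.

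\subsection{The PatientMuown Update}\label{sec:update}

We run Algorithm~\ref{alg:main} with all of the above rules. Given $B\in\{1,2,4,\dots\}$, put
\begin{equation}\label{eq:params}
\delta=\frac\Delta B,\qquad
b_a=\min\Big\{b\in\{1,2,4,\dots\}: b\ge36\,\sigma\sqrt{\frac{k_a}{\ell_a\delta}}\Big\},\qquad
\tau_a=\sqrt{\ell_a\delta b_a}.
\end{equation}
One can regard $\delta$ as the price of a sample. A step of rule $a$ gains about $\delta b_a$, which pays for a batch of size $b_a$. It does not pay for a much larger batch. For this reason the threshold in Algorithm~\ref{alg:main} rises with $b$, at the rate at which the noise falls. A rule that has been rejected at a point can then be accepted there only after an unusually large estimation error. We charge such steps to the noise, and need no union bound over rules or rounds.

A run uses at most $8B$ samples in expectation. To respect a fixed budget $T$, let $B_0$ be the largest power of two not exceeding $T/64$. \alg{} tries $B=B_0,B_0/2,\dots,1$ in turn, each time starting from $U_1$, and abandons a run just before it would use more than $32B$ samples. The output $\widehat U$ is the result of the first run that finishes. If none does, or if $T<64$, then $\widehat U=U_1$.

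\subsection{Convergence Guarantee}

The assumptions are those of \citet{angular} and are restated in Appendix~\ref{app:upper}, together with the proofs. Write
\[
\rate_T(\ell,k)=\sqrt{\frac{\Delta\ell}{T}}+\Big(\frac{k\Delta\ell\sigma^2}{T}\Big)^{1/4}.
\]
Below, $C$ and $c$ denote positive universal constants.

\begin{theorem}[Convergence Guarantee]\label{thm:main}
Under Assumptions~\ref{as:gap}--\ref{as:noise}, for every $T\ge1$, \alg{} uses at most $T$ stochastic gradients. There is a random variable $\Gamma$ with $\E\Gamma\le C$ such that, for all $k\in[r]$ simultaneously,
\begin{equation}\label{eq:main}
\norm{g(\widehat U)}_{\widehat U,k}\le\Gamma\,\rate_T(L,k)
\qquad\text{and}\qquad
\norm{g(\widehat U)}_{(k)}\le\Gamma\,\rate_T(\sqrt kL,k).
\end{equation}
\end{theorem}

The left side of \eqref{eq:source} is the expected norm at a uniformly chosen iterate, so the two guarantees are directly comparable. The case $k=1$ of the first inequality is \eqref{eq:source} without $r$ and without the last term. The case $k=r$ recovers the bound in $\norm\cdot_{U,*}$, again without the last term. Using all $k$ gives more.

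\begin{corollary}[Spectral decay]\label{cor:schatten}
Let $\theta=5/8$ on $\ob$ and $\theta=3/4$ on $\R^{m\times n}$. Then $s_k(g(\widehat U))\le\Gamma k^{-\theta}\rate_T(L,1)$ for all $k\in[r]$. Consequently, for every $q\in[1,2]$ there is a constant $C_q$ depending only on $q$ such that
\[
\E\sch{g(\widehat U)}\le C_q\,\rate_T(L,1)\cdot
\begin{cases}
r^{1/q-\theta}, & q<1/\theta,\\
(1+\log r)^{\theta}, & q=1/\theta,\\
1, & q>1/\theta.
\end{cases}
\]
\end{corollary}
\begin{proof}
We have $ks_k\le\norm\cdot_{(k)}$. On $\ob$, use $\rate_T(\sqrt kL,k)\le k^{3/8}\rate_T(L,1)$. On $\R^{m\times n}$, use $\norm\cdot_{(k)}\le\norm\cdot_{U,k}$ and $\rate_T(L,k)\le k^{1/4}\rate_T(L,1)$. Then sum $k^{-\theta q}$ over $k\le r$.
\end{proof}

The algorithm does not depend on $q$. On $\ob$, the corollary remains true if only the ambient rules are used, in which case a round needs one singular value decomposition and no constrained subproblem.

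For the nuclear norm alone, the rank need not be adapted. Consider the directional update of \ang{} without the tangent constraint, with a constant stepsize and exact orthogonalization. With $M_0=0$ and a stochastic gradient $G_t$ at $U_t$, it is
\begin{equation}\label{eq:momentum}
M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad
U_{t+1}=\RN\big(U_t-\eta\Orth_r(\beta M_t+(1-\beta)G_t)\big).
\end{equation}

\begin{theorem}[No tangent constraint]\label{thm:momentum}
Suppose Assumptions~\ref{as:gap}--\ref{as:noise} hold on $\ob$. Let $\ell=\sqrt rL$ and $T\ge16\Delta/\ell$, and choose $1-\beta=\min\{1,\sqrt{\Delta\ell/(r\sigma^2T)}\}$ and $\eta=\sqrt{(1-\beta)\Delta/(\ell T)}$. Then the iterates \eqref{eq:momentum} satisfy
\[
\frac1T\sum_{t=1}^T\E\nuc{g(U_t)}\le C\,\rate_T(\sqrt rL,r).
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We allow any randomized algorithm that makes $T$ adaptive queries anywhere on $\Mc$ and then outputs a point $\widehat U\in\Mc$. Each query returns the exact loss and a stochastic gradient with fresh noise.

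\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $r\ge2$, $\Delta,L>0$, $\sigma\ge0$ and one of the two domains. For all sufficiently large $T$ there are $m,n$ with $\min\{m,n\}=r$ such that, for every algorithm, some instance satisfying Assumptions~\ref{as:gap}--\ref{as:noise} has
\[
\E\nuc{g(\widehat U)}\ge
\begin{cases}
c\,\rate_T(\sqrt rL,r) & \text{on }\ob,\\
c\,\rate_T(L,r) & \text{on }\R^{m\times n}.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The flat case adapts the direct sum used by \citet{lunch}. The oblique case faces two further obstacles. The rows must be kept correlated, although the algorithm may move them anywhere. Moreover, a potential that holds them in place on a compact manifold has maxima and saddles of its own, and these must not provide easy stationary points.

Let $\mathfrak R_q(T,r)$ be the minimax value of $\E\sch{g(\widehat U)}$ under Assumptions~\ref{as:gap}--\ref{as:noise}, with the supremum also taken over all shapes with $\min\{m,n\}\le r$.

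\begin{corollary}[Minimax rates]
Let $r\ge2$ and $\Delta,L,\sigma>0$, and let $\theta$ be as in Corollary~\ref{cor:schatten}. For $q\in[1,2]\setminus\{1/\theta\}$ and all sufficiently large $T$,
\[
\mathfrak R_q(T,r)=\Theta_q\Big(r^{(1/q-\theta)_+}\big(\Delta L\sigma^2/T\big)^{1/4}\Big).
\]
At $q=1/\theta$, the same holds up to a factor $(1+\log r)^\theta$ in the upper bound.
\end{corollary}
\begin{proof}
For large $T$, the second term of $\rate_T(L,1)$ dominates, so Corollary~\ref{cor:schatten} gives the upper bound. Theorem~\ref{thm:lower} and $\sch G\ge r^{1/q-1}\nuc G$ give the lower bound $c\,r^{1/q-\theta}(\Delta L\sigma^2/T)^{1/4}$. For $q>1/\theta$, apply this with $2$ in place of $r$.
\end{proof}

\section{Related Work}

\paragraph{Spectral steps on manifolds.}
The closest work is \citet{angular}, from which we take the setting, the assumptions and the tangent rule for $k=r$. \citet{imuon} analyze norm-constrained steps on other matrix manifolds. Once Proposition~\ref{prop:rules} is available, our proof of Theorem~\ref{thm:momentum} follows the momentum argument of \citet{cutkosky}, as does the proof of \eqref{eq:source}.

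\paragraph{Dimension dependence and Schatten norms.}
Guarantees for steepest descent in a general norm pay the squared equivalence constant between the dual norm and the Frobenius norm \citep{scion,kovalev}. For $\mathrm S_q$ stationarity this is $r^{2/q-1}$. \citet{lunch} and \citet{zhanglin} prove that \textsc{Muon} is optimal on $\R^{m\times n}$ for the nuclear norm, also under heavy-tailed noise. \citet{schattor} obtain Schatten bounds without explicit dimension factors by assuming a covariance bound $VV^\top$ and measuring the noise by $\sch V$. See also \citet{pethick} on the choice of Schatten geometry. We assume only a Frobenius variance bound.

\paragraph{Low-rank steps and adaptive batches.}
Truncated orthogonalization appears in \citet{fanion} and \citet{numuon}, and \citet{smuon} select a Schatten exponent from data. Growing the batch until the gradient is reliable is a classical device \citep{byrd}. \citet{naganuma} develop non-Euclidean versions, and \citet{rana} double the batch at a fixed iterate with a union bound over trials. Testing at several scales is in the spirit of \citet{lepski}. What we add is the coupling of rank to batch size and the rising threshold, which let one output satisfy the guarantees of all rules at a constant cost.

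\section{Conclusion and Limitations}

Choosing the rank and batch size of angular steps from the data forces a power-law bound on the spectrum of the gradient. This yields the minimax rate in every Schatten norm with $1\le q\le2$, on the oblique manifold and without constraints, apart from one critical exponent on each domain.

We do not know whether the logarithm at that exponent is necessary. The dimension-free rates are for the modified update, and we do not claim them for \ang{} itself. As in \eqref{eq:source}, the tuning uses $\Delta$, $L$ and $\sigma$, and only the directions are optimized. Our numerical constants are much larger than those in \eqref{eq:source}, and we report no experiments. The lower bounds require the longer side of the matrix to grow with $T$.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:momentum}}\label{app:upper}

\paragraph{Notation.} We write $u_i$ for the rows of $U$, and $\norm\cdot$ for the Euclidean norm of a vector. For $I\subseteq[m]$, the matrix $G_I$ agrees with $G$ on the rows in $I$ and is zero elsewhere. The loss $\Lc\colon\Mc\to\R$ is differentiable, $\Delta,L>0$, and all ties are broken in a fixed measurable way. We use von Neumann's trace inequality in the form
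\begin{equation}\label{eq:vn}
|\ip XY|\le\norm X_{(k)}\op Y\qquad\text{if }\operatorname{rank}Y\le k .
\end{equation}

\begin{assum}\label{as:gap}
The starting point satisfies $\Lc(U_1)-\inf_\Mc\Lc\le\Delta$.
\end{assum}

\begin{assum}\label{as:smooth}
If $U\in\Mc$, $A\in\mathcal T_U$ and $V=\Retr_U(A)$, then
\[
\Lc(V)\le\Lc(U)+\ip{g(U)}A+\frac L2\op A^2,\qquad \nuc{g(V)-g(U)}\le L\op A .
\]
\end{assum}

\begin{assum}\label{as:noise}
A query at $U$ uses fresh randomness and returns $G$ with $\E G=g(U)$ and $\E\fro{G-g(U)}^2\le\sigma^2$.
\end{assum}

We begin by bounding the gradient on a small set of rows. This accounts for the rows that the ambient rule leaves in place.

\begin{lemma}\label{lem:rows}
On $\ob$, Assumption~\ref{as:smooth} implies $\nuc{g(U)_I}\le\pi L\sqrt{|I|}$ for all $U$ and $I\subseteq[m]$.
\end{lemma}
\begin{proof}
Let $V$ minimize $\Lc$ over the compact set of points that agree with $U$ outside $I$. Then $g(V)_I=0$. Join each $u_i$, $i\in I$, to $v_i$ by a great-circle arc of length at most $\pi$, and cut each arc into $N\ge3$ equal pieces. Advancing all these rows by one piece is a retraction along a tangent matrix of Frobenius norm at most $\sqrt{|I|}\tan(\pi/N)$. Hence
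\[
\nuc{g(U)_I}\le\nuc{g(U)-g(V)}\le LN\sqrt{|I|}\tan(\pi/N).
\]
Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
Both seminorms in \eqref{eq:norms} are at most $\sqrt k\fro\cdot$. Write $g=g(U)$. For the tangent rule, $\ip gD\ge\norm M_{U,k}-\norm{M-g}_{U,k}$, so the first part of Assumption~\ref{as:smooth} gives \eqref{eq:rule}.

For the ambient rule, let $O=\Orth_k(M)$, and let $I$ index the rows of $O$ longer than $1/(4\eta)$. Since $\fro O^2=k$, we have $|I|\le16\eta^2k$. Lemma~\ref{lem:rows} yields
\begin{equation}\label{eq:frozen}
|\ip g{O-\widetilde O}|=|\ip{g_I}O|\le4\pi L\eta\sqrt k .
\end{equation}
For $t\in[0,\eta]$ put $V_t=\RN(U-t\widetilde O)$ and $\rho_i(t)=\norm{u_i-t\tilde o_i}\in[3/4,5/4]$. With $c_i=\ip{u_i}{\tilde o_i}$ we have $1-tc_i\ge3/4$. Dividing row $i$ by this number before normalizing shows that
\[
V_t=\Retr_U(A_t),\qquad A_t=-t\Diag\big((1-tc_i)^{-1}\big)\Proj_U(\widetilde O).
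\]
As $\op{A_t}\le\fro{A_t}\le\frac43t\sqrt k$, it follows that
\begin{equation}\label{eq:drift}
\nuc{g(V_t)-g}\le\tfrac43L\sqrt k\,t .
\end{equation}
Let $Y_t=\Diag(\rho_i(t)^{-1})\widetilde O$. Differentiating the normalization gives $\frac{d}{dt}V_t=-\Proj_{V_t}(Y_t)$. Because $g(V_t)$ is tangent at $V_t$, the projection drops out:
\[
\frac d{dt}\Lc(V_t)=-\ip{g(V_t)}{Y_t}.
\]
We have $\op{Y_t}\le4/3$. The matrix $Y_t-\widetilde O$ has rank at most $k$ and spectral norm at most $1/3$. By \eqref{eq:vn}, \eqref{eq:frozen} and \eqref{eq:drift},
\[
\frac d{dt}\Lc(V_t)\le-\ip gO+4\pi L\eta\sqrt k+\tfrac13\norm g_{(k)}+\tfrac{16}9L\sqrt k\,t .
\]
Since $\ip MO=\norm M_{(k)}$, we also have $-\ip gO+\frac13\norm g_{(k)}\le-\frac23\norm M_{(k)}+\frac43\norm{M-g}_{(k)}$. Integrate over $[0,\eta]$ and use $4\pi+8/9<14$.
\end{proof}

For any descent rule, choosing $M=g(U)$ and $\eta=\norm{g(U)}_{a,U}/(4\ell_a)$ in \eqref{eq:rule} gives
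\begin{equation}\label{eq:self}
\norm{g(U)}_{a,U}\le4\sqrt{\ell_a\big(\Lc(U)-\inf\Lc\big)} .
\end{equation}
The next lemma is the main step. Its constants do not depend on the number of rules.

\begin{lemma}[One Run]\label{lem:run}
Under Assumptions~\ref{as:gap} and~\ref{as:noise}, run Algorithm~\ref{alg:main} with any finite family of descent rules and the parameters \eqref{eq:params}. Its expected number of samples is at most $8B$, and its output $U$ satisfies
\[
\E\max_a\frac{\norm{g(U)}_{a,U}}{\rate_B(\ell_a,k_a)}\le54 .
\]
\end{lemma}
\begin{proof}
Call one pass through the loop a \emph{round}. For a round at $U$ with batch size $b$, define $\zeta=\sqrt b\,\fro{M-g(U)}/\sigma$, with $\zeta=0$ if $\sigma=0$. Conditionally on the earlier rounds, $\E\zeta\le1$. By \eqref{eq:params}, every rule satisfies
\begin{equation}\label{eq:error}
\norm{M-g(U)}_{a,U}\le\frac{\sqrt{k_a}\,\sigma\zeta}{\sqrt b}\le\frac{\zeta}{36}\,\tau_a\sqrt{\frac{b_a}b}.
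\end{equation}
Fix $N$ and consider the first $N$ rounds, or all rounds if the run ends earlier. Let $S=\sum b$ and $W=\sum b\zeta$ over these rounds. Whether a round takes place, and with which batch size, is determined by the earlier rounds. Therefore $\E W\le\E S\le NB$.

Call a step with rule $a$ \emph{timely} if $b=b_a$, and \emph{late} if $b>b_a$.

\emph{Timely steps are paid for by the loss.} At any step, $\norm M_{a,U}>4\tau_a$, and $\eta=\tau_a/\ell_a$ satisfies $\eta\tau_a=\ell_a\eta^2=\delta b_a$. By \eqref{eq:rule} and \eqref{eq:error}, the loss changes by at most
\[
\delta b_a\Big(-2+\frac\zeta{18}+1\Big)\le-\delta b_a+\frac{\delta b\zeta}{18}.
\]
Summing over the steps, the point $U$ reached after these rounds satisfies
\begin{equation}\label{eq:telescope}
0\le\Lc(U)-\inf\Lc\le\delta\Big(B-\sum_{\text{steps}}b_a+\frac W{18}\Big).
\end{equation}
In particular, the batch sizes of the timely steps sum to at most $B+W/18$.

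\emph{Late steps are paid for by the noise.} The round preceding a late step took place at the same point, had batch size $b'=b/2\ge b_a$, and made no step. Its mean $M'$ therefore satisfies $\norm{M'}_{a,U}\le\tau_a(5-\sqrt{2b_a/b})$. Let $\zeta'$ be its normalized error. Comparing the two tests and applying \eqref{eq:error} to both rounds,
\[
(\sqrt2-1)\,\tau_a\sqrt{\frac{b_a}b}<\norm{M-M'}_{a,U}\le\frac{\zeta+\sqrt2\,\zeta'}{36}\,\tau_a\sqrt{\frac{b_a}b}.
\]
The factors depending on $a$ cancel. Since $2\sqrt2/(\sqrt2-1)<7$, we obtain $b\le\frac7{36}(b\zeta+b'\zeta')$. Different late steps involve disjoint pairs of rounds, because the first round of each pair makes no step. Hence the batch sizes of the late steps sum to at most $7W/36$.

\emph{Sample count.} A sequence of rounds with batch sizes $1,2,\dots,b$ uses fewer than $2b$ samples. Every such sequence ends in a step, except possibly the last, which uses fewer than $2B$ samples. Thus
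\[
S\le2\Big(B+\frac W{18}+\frac{7W}{36}\Big)+2B=4B+\frac W2 .
\]
Taking expectations gives $\E W\le\E S\le8B$. By monotone convergence as $N\to\infty$, the same bounds hold for the whole run, which therefore ends almost surely. From now on $W$ refers to the whole run and $U$ to its output.

\emph{The output.} The last round has $b=B$ and $\zeta\le W/B$, and makes no step. If $b_a\le B$, then \eqref{eq:error} gives $\norm{g(U)}_{a,U}\le\tau_a(5+W/(36B))$. Otherwise $b_a\ge2B$, so $\tau_a\ge\sqrt{2\ell_a\Delta}$. In that case \eqref{eq:self} and \eqref{eq:telescope} give
\[
\norm{g(U)}_{a,U}\le4\sqrt{\ell_a\Delta}\sqrt{1+\frac W{18B}}\le\tau_a\Big(3+\frac W{12B}\Big).
\]
So $\max_a\norm{g(U)}_{a,U}/\tau_a\le5+W/(12B)$, which has expectation at most $6$. Finally, $b_a\le\max\{1,72\sigma\sqrt{k_a/(\ell_a\delta)}\}$ implies $\tau_a\le9\,\rate_B(\ell_a,k_a)$.
\end{proof}

It remains to pass from an expected budget to a fixed one.

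\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma_0=\max_a\norm{g(\widehat U)}_{a,\widehat U}/\rate_T(\ell_a,k_a)$. If $\widehat U=U_1$, then $\Gamma_0\le4\sqrt T$ by \eqref{eq:self}. For $T<64$ this gives $\Gamma_0\le32$.

Let $T\ge64$, so that $T/128<B_0\le T/64$, and put $B_j=2^{-j}B_0$. All runs together use at most $32\sum_jB_j\le T$ samples. By Lemma~\ref{lem:run} and Markov's inequality, each run is abandoned with probability at most $1/4$. Hence run $j$ is started with probability at most $4^{-j}$, and all runs are abandoned with probability at most $1/(4B_0^2)$. A run that finishes returns the same point as it would without the cap on its samples. Since $\rate_{B_j}\le\sqrt{T/B_j}\,\rate_T$, Lemma~\ref{lem:run} gives
\[
\E\Gamma_0\le\sum_{j\ge0}4^{-j}\cdot54\sqrt{128\cdot2^j}+\frac{4\sqrt T}{4B_0^2}\le1000 .
\]
By Proposition~\ref{prop:rules}, the inequalities \eqref{eq:main} hold with $\Gamma=\sqrt{14}\,\Gamma_0$. On $\R^{m\times n}$ the second one follows from the first, as $\norm\cdot_{(k)}\le\norm\cdot_{U,k}$ there.
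\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
Write $\alpha=1-\beta$, $g_t=g(U_t)$, $Z_t=G_t-g_t$ and $N_t=\beta M_t+\alpha G_t$. As $\eta\le1/4$, the update \eqref{eq:momentum} is the ambient rule with $k=r$ applied to $N_t$. Summing \eqref{eq:rule} and using the triangle inequality,
\[
\frac1T\sum_t\nuc{g_t}\le\frac{2\Delta}{\eta T}+28\ell\eta+\frac5T\sum_t\nuc{N_t-g_t}.
\]
We have $N_t-g_t=\beta(M_t-g_t)+\alpha Z_t$ and
\[
M_t-g_t=-\beta^tg_1+\alpha\sum_{j=1}^t\beta^{t-j}Z_j+\sum_{j=2}^t\beta^{t-j+1}(g_{j-1}-g_j).
\]
The $Z_j$ are martingale differences, so the middle term has expected squared Frobenius norm at most $\alpha\sigma^2$. Bounding the first term by \eqref{eq:self} and the last by \eqref{eq:drift},
\[
\E\nuc{N_t-g_t}\le4\beta^t\sqrt{14\ell\Delta}+2\sigma\sqrt{r\alpha}+\frac{4\ell\eta}{3\alpha}.
\]
Also $\frac1T\sum_t\beta^t\le\min\{1,(\alpha T)^{-1}\}\le(\alpha T)^{-1/2}$. With the chosen $\eta$, the average of $\E\nuc{g_t}$ is thus at most a universal multiple of $\sqrt{\Delta\ell/(\alpha T)}+\sigma\sqrt{r\alpha}$. With the chosen $\alpha$, each of these two terms is at most $\rate_T(\ell,r)$.
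\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the following result of \citet[Lemmas 2, 6 and 7]{arjevani}, with one query per round and failure probability $1/2$.

\begin{quote}
There is a universal $C_0\ge1$ with the following property. For every integer $N\ge4$ and $p\in(0,1]$, there are a dimension $d$ and a random function $\Phi\colon\R^d\to\R$ such that $\Phi(0)-\inf\Phi\le C_0N$, $\norm{\nabla\Phi}\le C_0\sqrt N$, and $\nabla\Phi$ is $C_0$-Lipschitz. It has an oracle returning exact values and unbiased gradients of variance at most $C_0/p$, which are exact when $p=1$. For any randomized algorithm, with probability at least $1/2$, each of the first $\lfloor N/(4p)\rfloor$ queries $y$ satisfies $\norm{\nabla\Phi(y)+y/5}\ge1/2$.
\end{quote}

Here $\Phi$ is their chain function composed with a soft projection and a random rotation, and their hard instance is $\Phi(y)+\norm y^2/10$. We need a version with bounded gradient. A similar change of the quadratic term is made by \citet{o2nc}.

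\begin{lemma}[Vector Instance]\label{lem:vector}
Let $\gamma,\delta>0$, $\varsigma\ge0$ and $T\in\mathbb N$ satisfy $\varsigma^2\le\gamma\delta T$. There are $d\in\mathbb N$, $K<\infty$ and a random function $F\colon\R^d\to\R$ such that:
\begin{enumerate}
\item[(i)] $F(0)-\inf F\le\delta$, and $\nabla F$ is $\gamma$-Lipschitz;
\item[(ii)] $\norm{\nabla F(y)}\le K$ and $\ip{\nabla F(y)}y\ge-K$ for all $y$;
\item[(iii)] $F$ has an oracle with exact values and unbiased gradients of variance at most $\varsigma^2$, for which the output $y$ of any randomized algorithm with $T$ queries satisfies, with probability at least $1/2$,
\[
\norm{\nabla F(y)}\ge\eps_0:=c\Big(\sqrt{\gamma\delta/T}+(\gamma\delta\varsigma^2/T)^{1/4}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $N=\min\{8T,\lceil4\sqrt{\gamma\delta T}/\varsigma\rceil\}\ge4$ and $p=N/(8T)$, with $N=8T$ if $\varsigma=0$. Then $N/(4p)\ge T+1$, so the output may be counted as a query. Let $\Pi$ be the projection onto the centered ball of radius $R=5(C_0\sqrt N+1)$. Let $Q\ge0$ be the Huber function with $Q(0)=0$ and $\nabla Q=\Pi/5$, and put $F^0=\Phi+Q$. Since $Q$ is known, querying $F^0$ is equivalent to querying $\Phi$.

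Inside the ball, $\nabla F^0(y)=\nabla\Phi(y)+y/5$. Outside it, $\ip{\nabla F^0(y)}y\ge\norm y$, and so $\norm{\nabla F^0(y)}\ge1$. Thus the output has $\norm{\nabla F^0}\ge1/2$ with probability at least $1/2$, and $F^0$ satisfies (ii) with a deterministic constant. Its gap is at most $C_0N$ and its gradient is $2C_0$-Lipschitz.

Now set $F(y)=\frac{\gamma\lambda^2}{2C_0}F^0(y/\lambda)$ with $\lambda^2=\delta/(\gamma N)$. This gives (i) and (ii), and multiplies gradients by $\sqrt{\gamma\delta/N}/(2C_0)$. The variance is zero if $N=8T$, and is otherwise at most $\gamma\delta/(Np)=8\gamma\delta T/N^2\le\varsigma^2$. Finally, $N\le\min\{8T,5\sqrt{\gamma\delta T}/\varsigma\}$ gives (iii).
\end{proof}

On the manifold we spread each vector instance over many rows, so that any half of them still detects its gradient. The tool is a standard property of random frames, in the spirit of \citet{kashin}.

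\begin{lemma}[Robust Frame]\label{lem:frame}
For all $d\in\mathbb N$ and $\nu>0$, there are $J\ge\nu^{-2}$ and $\varphi_1,\dots,\varphi_J\in\R^d$ with $\sum_j\varphi_j\varphi_j^\top\preceq I$, $\max_j\norm{\varphi_j}\le\nu$, and
\[
\sum_{j\in S}|\ip{\varphi_j}v|\ge\frac{\sqrt J}{23}\norm v\qquad\text{for all }v\in\R^d\text{ and }S\subseteq[J]\text{ with }|S|\ge J/2 .
\]
\end{lemma}
\begin{proof}
Let $\varphi_j=\xi_j/\sqrt{2J}$ for independent standard Gaussian vectors $\xi_j$. Almost surely, as $J\to\infty$, we have $\sum_j\varphi_j\varphi_j^\top\to I/2$ and $\max_j\norm{\varphi_j}\to0$. Slabs in $\R^d$ have finite VC dimension, so their empirical frequencies converge uniformly to their probabilities \citep{vc}. For a unit vector $v$, the slab $|\ip\xi v|\le1/4$ has probability below $1/5$. Hence, for large $J$, each such slab contains at most $J/4$ of the $\xi_j$. At least $J/4$ indices of $S$ then contribute at least $1/(4\sqrt{2J})$ each, and $16\sqrt2<23$.
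\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bounds on average over a random instance.

\paragraph{The flat case.} Let $F_1,\dots,F_r$ be independent copies from Lemma~\ref{lem:vector} with $\gamma=L/r$, $\delta=\Delta/r$ and $\varsigma^2=\sigma^2/r$. Split each row of $U\in\R^{r\times rd}$ into $r$ blocks of length $d$, and let $y_i$ be block $i$ of row $i$. Put $\Lc(U)=\sum_iF_i(y_i)$ and $U_1=0$. Each block of a row of a matrix $A$ has norm at most $\op A$, so Assumptions~\ref{as:gap}--\ref{as:noise} hold. The gradient is block diagonal, with nuclear norm $\sum_i\norm{\nabla F_i(y_i)}$. For each $i$, an algorithm for $\Lc$ is a randomized algorithm for $F_i$, since the other copies can be simulated. Hence $\E\nuc{g(\widehat U)}\ge r\eps_0/2$, which is of order $\rate_T(L,r)$.

\paragraph{The oblique instance.} Let $n=r$, with standard basis $e_0,\dots,e_{n-1}$. Fix a smooth $h\colon\R\to\R$ with $h(t)=0$ for $t\le0$ and $h(t)=t-0.7$ for $t\ge0.1$. The notation $\lesssim$ hides constants depending only on $h$. For a large universal $C_1$, set
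\[
\kappa=\frac L{C_1n},\qquad\gamma=\sqrt n\,\kappa,\qquad\delta=\frac\Delta n,\qquad\varsigma^2=\frac{\sigma^2}{C_1n}.
\]
Let $F_1,\dots,F_{n-1}$ be independent copies from Lemma~\ref{lem:vector} with budget $2T$. Substituting the parameters shows that $n\eps_0$ is of order $\rate_T(\sqrt nL,n)$. We take $T$ large enough that the lemma applies and $n\eps_0\le\kappa$. We then take a frame from Lemma~\ref{lem:frame}, with $\nu\le1/2$ sufficiently small in terms of all the preceding quantities, including $K$.

There are $m=(n-1)J\ge n$ rows $u_{ij}$, indexed by $i\in[n-1]$ and $j\in[J]$. Write $x=Ue_0$, with entries $x_{ij}$ and blocks $x^i\in\R^J$. Let $\tn(t)=t/\sqrt{1-t^2}$, let $\clip$ be the projection onto $[0.6,0.8]$, and define
\[
\chi(t)=-\kappa\int_0^t\tn(\clip|s|)\,ds,\qquad w(z)=\sum_{j=1}^Jh(z_j)\varphi_j .
\]
The derivative $\chi'$ takes values in $[-4\kappa/3,-3\kappa/4]$ and is $5\kappa$-Lipschitz. The loss is
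\begin{equation}\label{eq:hard}
\Lc(U)=H(x)+\sum_{i,j}\big(\chi(x_{ij})-\kappa\ip{u_{ij}}{e_i}\big),\qquad
H(x)=\sum_i\big(F_i(w(x^i))-F_i(w(-x^i))\big).
\end{equation}
The starting point has rows $0.7e_0+\sqrt{0.51}\,e_i$. Formula \eqref{eq:hard} makes sense on all of $\R^{m\times n}$. Row $(i,j)$ of its Euclidean gradient is
\[
p_{ij}=f_{ij}e_0-\kappa e_i,\qquad f_{ij}=\chi'(x_{ij})+\partial_{ij}H(x),
\]
where
\begin{equation}\label{eq:dH}
\partial_{ij}H(x)=\sum_{s=\pm1}h'(sx_{ij})\ip{\varphi_j}{\nabla F_i(w(sx^i))}.
\end{equation}
The first two frame properties give $\norm{w(z+z')-w(z)}\lesssim\min\{\norm{z'},\nu\norm{z'}_1\}$. Together with \eqref{eq:dH} and the boundedness of $h'$ and $h''$, they yield, for all $x,z\in\R^m$,
\begin{equation}\label{eq:Hbounds}
\begin{gathered}
\norm{\nabla H(x)}_\infty\lesssim K\nu,\qquad\norm{\nabla H(x)}\lesssim K\sqrt n,\\
\norm{\nabla H(x+z)-\nabla H(x)}\lesssim\gamma\min\{\norm z,\nu\norm z_1\}+K\nu\norm z .
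\end{gathered}
\end{equation}
For small $\nu$, therefore, $f_{ij}\in[-2\kappa,-\kappa/2]$ and $\norm{p_{ij}}\le\sqrt5\kappa$ everywhere, and $\nabla H$ has Lipschitz constant $\lesssim\gamma$.

\paragraph{Assumption~\ref{as:gap}.} On $\ob$, the term of row $(i,j)$ in \eqref{eq:hard} is at least $\phi(x_{ij})$, where $\phi(t)=\chi(t)-\kappa\sqrt{1-t^2}$. Equality holds at the starting point. The derivative $\phi'(t)=\kappa(\tn t-\tn(\clip|t|))$ is negative below $0.6$, zero on $[0.6,0.8]$ and positive above $0.8$. So $0.7$ minimizes $\phi$, and for $t\le0$ we have $\phi(t)-\phi(0.7)\ge\phi(0)-\phi(0.6)=\kappa/4$.

Let $P$ be the number of negative entries of $x$. Then $\sum_i\norm{w(-x^i)}\lesssim\nu P$. By Lemma~\ref{lem:vector}, for small $\nu$,
\[
H(x)\ge-n\delta-K\sum_i\norm{w(-x^i)}\ge-\Delta-\kappa P/4 .
\]
Since $H$ vanishes at the starting point, $\Lc(U)\ge\Lc(U_1)-\Delta$.

\paragraph{Assumption~\ref{as:smooth}.} Let $V=\Retr_U(A)$ for a tangent $A$ of any size. Corresponding rows satisfy $\norm{v-u}\le\norm a$ and $\norm{v-u-a}=\sqrt{1+\norm a^2}-1\le\norm a^2/2$. Passing from $U$ to $U+A$ and then to $V$, we obtain
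\[
\Lc(V)-\Lc(U)-\ip{g(U)}A\lesssim(\gamma+\kappa)\norm{Ae_0}^2+\kappa\fro A^2\lesssim n\kappa\op A^2 .
\]
For the gradient, write $Ve_0=x+Ae_0+z$, where $\norm z\le\norm z_1\le\fro A^2/2\le n\op A^2$. By \eqref{eq:Hbounds},
\[
\norm{\nabla H(Ve_0)-\nabla H(x)}\lesssim\gamma\op A+\min\big\{K\sqrt n,\ (\gamma+K)\nu n\op A^2\big\}\lesssim\gamma\op A .
\]
In the last step we bounded the minimum by the geometric mean and took $\nu$ small. The rows of $g(U)$ are $g_{ij}=(I-u_{ij}u_{ij}^\top)p_{ij}$. The changes in $\chi'$ and in these projections contribute $\lesssim\kappa\fro{V-U}\le\gamma\op A$ in Frobenius norm. Hence
\[
\nuc{g(V)-g(U)}\le\sqrt n\,\fro{g(V)-g(U)}\lesssim\sqrt n\,\gamma\op A=n\kappa\op A .
\]
As $n\kappa=L/C_1$, both required inequalities hold for large $C_1$.

\paragraph{Assumption~\ref{as:noise}.} The oracle replaces each $\nabla F_i(w(\pm x^i))$ in \eqref{eq:dH} by an independent estimate, and projects the result onto $\mathcal T_U$. It is unbiased, and its variance is $\lesssim n\varsigma^2=\sigma^2/C_1$. One query to $\Lc$, including its value, uses two queries to each $F_i$.

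\paragraph{A small gradient forces a small residual.} Fix $U$ with $\nuc{g(U)}\le\kappa/4$. Consider one row $(i,j)$, and abbreviate $u=u_{ij}$, $p=p_{ij}$ and $f=f_{ij}$. Let $t=x_{ij}$, $y=\ip u{e_i}$, $\mu=\ip pu$ and $\omega=1-t^2-y^2\ge0$. We have $\mu u=p-g_{ij}$ and $\norm{g_{ij}}\le\kappa/4$, so
\[
\mu t\le-\kappa/4,\qquad\mu y\le-3\kappa/4,\qquad\kappa^2\le\mu^2=\norm p^2-\norm{g_{ij}}^2\le5\kappa^2 .
\]
It follows that $ty>0$, $|t|\ge1/9$ and $|y|\ge1/3$. The remaining coordinates of $\mu u=p-g_{ij}$ give $\omega\le\norm{g_{ij}}^2/\kappa^2$. Using $\mu=ft-\kappa y$, we compute
\[
f+\kappa\frac ty=-\frac{\ip{g_{ij}}{e_i}+\kappa\omega}{ty},\qquad
0\le\frac ty-\tn|t|=\frac{|t|}{|y|}-\frac{|t|}{\sqrt{y^2+\omega}}\le\frac{27}2\,\omega .
\]
Thus the residual $R_{ij}=f_{ij}+\kappa\tn|x_{ij}|$ satisfies
\[
|R_{ij}|\le27|\ip{g_{ij}}{e_i}|+41\norm{g_{ij}}^2/\kappa .
\]
Next, $\sum_i(\sum_j\ip{g_{ij}}{e_i}^2)^{1/2}\le\nuc{g(U)}$. To see this, pair $g(U)$ with a matrix whose column $0$ is zero and whose column $i$ is a suitable unit vector supported on block $i$; such a matrix has spectral norm one. Writing $R^i=(R_{ij})_j$, we conclude that
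\begin{equation}\label{eq:residual}
\sum_i\norm{R^i}\le27\nuc{g(U)}+\frac{41}\kappa\fro{g(U)}^2\le38\nuc{g(U)} .
\end{equation}

\paragraph{A small residual solves the vector instance.} For any $U$, choose $s_i\in\{\pm1\}$ such that $S_i=\{j:s_ix_{ij}\ge0\}$ has at least $J/2$ elements, and put $w_i(U)=w(s_ix^i)$. This map does not depend on the $F_i$.

Suppose again that $\nuc{g(U)}\le\kappa/4$, and fix $i$. Let $v=\nabla F_i(w_i(U))$ and $z_j=|x_{ij}|-0.7\in[-1,1]$. All $|x_{ij}|$ are at least $1/9$, so $h$ is evaluated only where it is zero or affine. Hence $w_i(U)=\sum_{j\in S_i}z_j\varphi_j$, and \eqref{eq:dH} gives, for $j\in S_i$,
\[
R_{ij}=\ip{\varphi_j}v+\psi_j,\qquad\psi_j=\kappa\big(\tn|x_{ij}|-\tn(\clip|x_{ij}|)\big).
\]
The number $\psi_j$ vanishes if $|z_j|\le0.1$, and otherwise has the sign of $z_j$. So $\psi_jz_j\ge0.1|\psi_j|\ge0.1(|\ip{\varphi_j}v|-|R_{ij}|)$. By Lemma~\ref{lem:vector}(ii) and Lemma~\ref{lem:frame},
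\begin{align*}
-K\le\ip v{w_i(U)}=\sum_{j\in S_i}(R_{ij}-\psi_j)z_j
&\le1.1\norm{R^i}_1-0.1\sum_{j\in S_i}|\ip{\varphi_j}v|\\
&\le\sqrt J\Big(1.1\norm{R^i}-\frac{\norm v}{230}\Big).
\end{align*}
Since $J\ge\nu^{-2}$, we get $\norm{R^i}\ge\norm v/253-K\nu$. For small $\nu$, this is at least $\eps_0/300$ whenever $\norm v\ge\eps_0$. With \eqref{eq:residual},
\begin{equation}\label{eq:count}
\nuc{g(U)}\ge\frac{\eps_0}{38\cdot300}\,\#\big\{i:\norm{\nabla F_i(w_i(U))}\ge\eps_0\big\}.
\end{equation}
If instead $\nuc{g(U)}>\kappa/4$, then \eqref{eq:count} holds because $n\eps_0\le\kappa$. So it holds on all of $\ob$.

Finally, fix $i$ and simulate the other copies. Then $w_i(\widehat U)$ is the output of a randomized algorithm that makes $2T$ queries to $F_i$. By Lemma~\ref{lem:vector}(iii), the index $i$ is counted in \eqref{eq:count} at $U=\widehat U$ with probability at least $1/2$. Therefore $\E\nuc{g(\widehat U)}\ge(n-1)\eps_0/22800$, which is of order $\rate_T(\sqrt rL,r)$.
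\end{proof}

\end{document}
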